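# Linear Causal Graphs from Finitely Many Covariance Lags: Exact Ambiguity and an Asymptotically Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang's information flow rate and finite-order Granger tests infer causal links from covariances at finitely many lags. We determine what such covariances reveal about the graph of a stable vector autoregression of unrestricted order.

First, we characterize the covariances at lags $0,\dots,L$ that each directed graph can generate. Two graphs generate the same covariances if and only if the same pairs of nodes have a common ancestor in both. In particular, any positive definite covariance data are reproduced exactly by every *rooted* graph, that is, every graph in which some node reaches all the others.

Second, we find how much memory this requires, where memory is the predictive information in the past beyond lag $L$. For a rooted graph and a continuous, positive definite spectral density, the least memory converges as $L\to\infty$. The limit is the least information rate of a hidden additive Gaussian signal that reconciles the spectrum with the graph. The result extends to all graphs under a cone condition. For Gaussian data recorded in many long independent trials, this limit is the exact boundary between testable and untestable memory bounds. For two series it is Wyner's common information, averaged over frequency and minimized over causal filters.

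## I. Introduction

Directed interactions are routinely inferred from time series in neuroscience, climate science and economics. Many of the methods in use depend on the data only through covariances at a few lags. They include Wiener–Granger causality (WGC) with a fixed autoregressive order [1], [2], partial-correlation versions of PCMCI [3], and Liang's data-driven information flow rate (IFR) [4], [5].

Hristopulos [6] studied the IFR as a functional of the covariance kernel, without assuming a dynamical equation. He showed that its sign and symmetry depend on the regularity of the kernel and on time delays. He noted that the IFR needs only two lags, whereas WGC needs an order that covers the interaction delay. He also asked whether the two methods have a deeper connection in linear systems.

This viewpoint raises a question common to all these methods. The whole covariance function of an autoregression determines its Granger graph [7]. How much of the graph is determined by a finite part of that function, and what must be assumed about the remaining lags to determine more?

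It is known that truncating an autoregression can create or remove estimated links [8], [9]. General obstructions to inference are also known, for unrestricted lag structures [10], [11] and for conditional independence testing [12]. These results do not identify the graphs that fit given covariances or the assumption needed to exclude a graph. Covariance extension has been solved without graph constraints [13], and with undirected constraints when only the auto-covariances and the entries on edges are matched [14]. Here the graph is directed and every entry must be matched.

Several of our ingredients come from other settings. The matrix cone below occurs in static latent-variable models [15], [16], and common-ancestor relations are studied in [17]. Our substitution of $z^n$ for a second variable follows the gluing of analytic discs in [18]. The effect of additive noise on WGC is studied in [19]. To our knowledge, the extension theorem and the memory threshold are new.

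Section II gives definitions. Section III characterizes the permissible covariances, and Section IV establishes the memory threshold. Section V evaluates it for two series. Sections VI and VII contain the discussion and conclusions. Two longer proofs are in the appendices.

### A. Summary of main results

1. For every directed graph and every $L$, a semidefinite condition characterizes the covariances generated by stable autoregressions on that graph (Theorem III.1).
2. Take a Gaussian process with a continuous, positive definite spectrum. A sample of any length has exactly the law of a sample from an autoregression on any prescribed rooted graph. The spectra of these autoregressions obey bounds that do not depend on the length (Corollary III.2).
3. For such spectra, the least memory needed to fit $L$ lags with a given graph converges to a variational expression (Theorem IV.1). A cone condition is required if the graph is not rooted. The limit is a sharp testing threshold for Gaussian trials (Corollary IV.1).
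4. For two series, the limit is a minimized Wyner common information (Theorem V.1). For a weak causal link it is linear in the coupling strength, whereas WGC is at most quadratic (Corollary V.2).

## II. Preliminaries

The sampling step is the unit of time. We write $z=e^{-\mathrm i\omega}$, and $\langle\cdot\rangle$ denotes the average over one period of $\omega$. The conjugate transpose is $P^*$, the operator norm is $\|P\|$, and $\preceq$ is the semidefinite order.

**Definition 1 (Spectral density).** A *spectral density* is a continuous, $2\pi$-periodic, Hermitian positive definite $D\times D$ function $S$ with $S(-\omega)=\overline{S(\omega)}$. The corresponding zero-mean stationary process has covariances
$$\Gamma(k)=\mathbb E[X(t+k)X(t)^\top]=\langle e^{\mathrm ik\omega}S\rangle .$$

Let $\rho_{ij}(k)$ be the correlation of $X_i(t)$ and $X_j(t+k)$. The equilibrium IFR [4], [6] is
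$$T_{i\to j}=\frac{\rho_{ij}(0)}{1-\rho_{ij}^2(0)}\,\bigl[\rho_{ij}(1)-\rho_{ij}(0)\rho_{jj}(1)\bigr].\tag{1}$$
Like its multivariate version [5], it depends only on $\Gamma(0)$ and $\Gamma(1)$.

**Definition 2 ($G$-model).** Let $G$ be a directed graph on $\{1,\dots,D\}$, possibly with cycles. A matrix has the *pattern of $G$* if its $(i,j)$ entry vanishes whenever $i\ne j$ and $j\to i$ is not an edge. A *$G$-model* is a real matrix polynomial $A(z)$ with this pattern, such that $A(0)$ is diagonal and $\det A(z)\neq0$ for $|z|\le1$.

A $G$-model defines the autoregression $A(B)X(t)=e(t)$, where $B$ is the backshift and $e$ is white noise with identity covariance. Its spectral density is
$$S_A(\omega)=A(z)^{-1}\,(A(z)^{-1})^*.$$
The model has *graph exactly $G$* if $A_{ij}\not\equiv0$ for every edge $j\to i$. In that case $G$ is its conditional Granger graph.

*Remark 1 (Instantaneous effects).* One may designate some edges as instantaneous and allow the corresponding entries of $A(0)$ to be nonzero. The proofs in Sections III and IV are unchanged, because they alter $A(0)$ only through left multiplication by a diagonal matrix.

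This covers the usual WGC null hypothesis. Let $G_{j\nrightarrow i}$ be the complete graph without the edge $j\to i$. Order the nodes with $i$ first, and let edges from earlier to later nodes be instantaneous. By Cholesky factorization, its models are exactly the stable autoregressions, with any nonsingular innovation covariance, in which $X_j$ is absent from the equation for $X_i$.

**Definition 3 (Sources and their cone).** Every node counts as its own ancestor and descendant. A node is a *source* if all its ancestors are also its descendants. Let $U_1,\dots,U_q$ be the distinct descendant sets of sources, and choose a source $s_a$ for each $U_a$. The graph is *rooted* if $q=1$. Define
$$\mathcal K=\Bigl\{\sum_{a=1}^qP_a:\ P_a\succeq0,\ P_a\text{ vanishes outside }U_a\times U_a\Bigr\}.$$
Let $\mathcal V$ be the real space of Hermitian matrices whose $(i,j)$ entry vanishes unless $i$ and $j$ have a common ancestor. Let $\mathcal K^\circ$ be the interior of $\mathcal K$ in $\mathcal V$.

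The sets $U_a$ cover all nodes. Two nodes have a common ancestor exactly when they lie in a common $U_a$. For a rooted graph, such as $G_{j\nrightarrow i}$, the set $\mathcal K^\circ$ consists of all positive definite matrices.

**Definition 4 (Entropy rate and memory).** Let $\Sigma_L$ be the error covariance of the best linear predictor of $X(t)$ from the preceding $L$ values. Put
$$h(S)=\tfrac12\langle\log\det S\rangle,\qquad h_L(S)=\tfrac12\log\det\Sigma_L,\qquad m_L(S)=h_L(S)-h(S).$$
We call $m_L$ the *memory beyond lag $L$*.

The quantity $h_L$ depends only on $\Gamma(0),\dots,\Gamma(L)$. It decreases to $h(S)$ by the Wiener–Masani formula $\log\det\Sigma_\infty=\langle\log\det S\rangle$ [20]. For a Gaussian process,
$$m_L=I\bigl(X(t);\,X(s),\ s<t-L\ \big|\ X(t-L),\dots,X(t-1)\bigr).$$
For a $G$-model, Jensen's formula gives
$$h(S_A)=-\log|\det A(0)|.\tag{2}$$

**Lemma II.1 (Elementary properties).**

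1. If $E\in\mathcal V$ and $\|E\|\le\varepsilon$, then $D\varepsilon I+E\in\mathcal K$.
2. Let $A$ be an invertible matrix with the pattern of $G$, and let $W=A^{-1}$. The $j$th column $W_j$ is supported on the descendants of $j$. Moreover, $WW^*=\sum_aP_a$, where $P_a$ is supported on $U_a\times U_a$ and is positive definite there.

*Proof.* (1) For each pair $i<j$ with $E_{ij}\neq0$, subtract the semidefinite $2\times2$ block with off-diagonal entry $E_{ij}$ and diagonal entries $|E_{ij}|$. Each block lies in some $U_a\times U_a$. What remains is a nonnegative diagonal matrix.

(2) By the Cayley–Hamilton theorem, $W$ is a polynomial in $A$. This gives the support statement. Let $n_j$ be the number of sets $U_a$ containing $j$, and put
$$P_a=\sum_{j\in U_a}n_j^{-1}W_jW_j^*.\tag{3}$$
The $|U_a|$ columns in this sum are linearly independent and supported on $U_a$. ∎

By part (1), $P\in\mathcal K^\circ$ if and only if $P-\lambda I\in\mathcal K$ for some $\lambda>0$. On a compact subset of $\mathcal K^\circ$, a single $\lambda$ suffices.

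## III. Permissibility of Covariance Lags Under a Causal Graph

The following construction underlies both main theorems. It shows that the remote past of a $G$-model can imitate an independent additive signal.

**Proposition III.1 (Imitation of an additive signal).** Let $S$ be a spectral density and $A_0$ a $G$-model such that $S(\omega)-S_{A_0}(\omega)\in\mathcal K^\circ$ for all $\omega$. There is a constant $\kappa$ such that, for every $L\ge0$, some $G$-model $A$ with graph exactly $G$ satisfies:

1. $S_A$ and $S$ have the same covariances at lags $0,\dots,L$;
2. $h(S_A)\ge h(S_{A_0})$;
3. $\kappa^{-1}I\preceq S_A(\omega)\preceq\kappa I$ for all $\omega$.

*Proof.* See Appendix A. ∎

**Theorem III.1 (Covariance extension with a prescribed graph).** For any directed graph $G$ and real matrices $\Gamma(0),\dots,\Gamma(L)$, the following are equivalent.

1. They are the covariances of a $G$-model.
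2. They are the covariances of a $G$-model with graph exactly $G$.
3. There is a decomposition $\Gamma(k)=\sum_a\Gamma_a(k)$ into real matrices supported on $U_a\times U_a$, such that each block Toeplitz matrix $[\Gamma_a(k-l)]_{k,l=0}^L$ is positive definite on the coordinates in $U_a$. Here $\Gamma_a(-k)=\Gamma_a(k)^\top$.

If $G$ is rooted, condition (3) says only that $[\Gamma(k-l)]_{k,l=0}^L$ is positive definite.

*Proof.* Clearly (2) implies (1). Given (1), apply Lemma II.1(2) at each frequency and take the Fourier coefficients of $P_a(\omega)$. This gives the required decomposition.

Given the decomposition, use Whittle's theorem [13]: positive definite block Toeplitz data are the covariances of a stable autoregression. Thus each $\Gamma_a$ extends to a spectral density $S_a$ on $U_a$. The sum $S=\sum_aS_a$ satisfies $S-\lambda I\in\mathcal K$ for some $\lambda>0$. Apply Proposition III.1 with $A_0=(2/\lambda)^{1/2}I$. ∎

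**Corollary III.1 (Indistinguishable graphs).** Fix $L\geq 0$. Two graphs generate the same set of covariances at lags $0,\dots,L$ if and only if the same pairs of nodes have a common ancestor in both.

*Proof.* By Theorem III.1, $\Gamma_{ij}(0)$ can be nonzero exactly when $i$ and $j$ have a common ancestor. This proves necessity.

For sufficiency, let $N(i)$ be the set of nodes that share an ancestor with $i$. It is the union of the sets $U_a$ containing $i$. A source $s_a$ lies only in $U_a$, so $N(s_a)=U_a$ and no $U_a$ contains another. The $U_a$ are therefore the minimal sets among the $N(i)$. Hence the common-ancestor relation determines condition (3) of the theorem. ∎

**Corollary III.2 (Identical sample laws).** Let $X$ be Gaussian with spectral density $S$, and let $G$ be rooted. There is a $\kappa$ with the following property. For every sample length, some Gaussian $G$-model with graph exactly $G$ and spectrum between $\kappa^{-1}I$ and $\kappa I$ has the same sample law as $X$.

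*Proof.* Apply Proposition III.1 with $A_0$ a large multiple of $I$. A zero-mean Gaussian law is determined by its covariance. ∎

Consequently, a test with level $\alpha$ over these $G$-models has power at most $\alpha$ against $X$, at every sample length. This holds for the IFR, for WGC and for any other statistic.

### A. An explicit reversal of a time delay

The delayed regression model of [6], with a common autocorrelation $\rho$ for driver and noise, has
$$\rho_{11}=\rho_{22}=\rho,\qquad \rho_{12}(\tau)=c\,\rho(\tau-\tau_*),\qquad 0<c<1,\quad\tau_*>0.\tag{4}$$
Here $X_1$ drives $X_2$. Suppose that $\rho$ vanishes outside $[-\ell,\ell]$. Let $E_1,E_2$ be independent processes with covariance $\rho$. For $P>\tau_*+\ell$, set
$$\begin{aligned}Y_2(t)&=\sqrt c\,Y_2(t-P)+\sqrt{1-c}\,E_2(t),\\ Y_1(t)&=\sqrt c\,Y_2(t-P+\tau_*)+\sqrt{1-c}\,E_1(t).\end{aligned}\tag{5}$$
In this system $Y_2$ drives $Y_1$, and there is no feedback.

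The covariance of $Y_2$ is $R(\tau)=\sum_{k\in\mathbb Z}c^{|k|/2}\rho(\tau-kP)$. That of $Y_1$ is $cR+(1-c)\rho$, and
$$\mathbb E[Y_1(t)Y_2(t+\tau)]=\sqrt c\,R(\tau+P-\tau_*).$$
All three agree with (4) for $|\tau|<P-\tau_*-\ell$. The calculation also holds in continuous time. The two systems therefore have the same IFR at every small sampling step, whatever the regularity of $\rho$.

## IV. The Memory Threshold

System (5) reverses the causal direction by means of a distant echo. We now determine how much memory any such imitation needs. Define
$$\Delta_L(S,G)=\inf\{m_L(S_A):\ A\text{ is a }G\text{-model with the covariances of }S\text{ at lags }0,\dots,L\}$$
and
$$M(S,G)=\inf\{h(S)-h(S_A):\ A\text{ is a }G\text{-model},\ S(\omega)-S_A(\omega)\in\mathcal K\text{ for all }\omega\}.\tag{6}$$

For a rooted graph the constraint in (6) is $S_A\preceq S$. A Gaussian process $X$ with spectrum $S$ can then be written as a $G$-model plus an independent hidden Gaussian signal $Z$. The difference $h(S)-h(S_A)$ is the mutual information rate between $X$ and $Z$.

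**Theorem IV.1 (Memory threshold).** Let $S$ be a spectral density with $S(\omega)\in\mathcal K^\circ$ for all $\omega$. This condition is automatic if $G$ is rooted. Then
$$\lim_{L\to\infty}\Delta_L(S,G)=M(S,G)<\infty.\tag{7}$$
Moreover, for each $m>M(S,G)$ and all large $L$, a matching model with memory less than $m$ can be chosen with graph exactly $G$ and with spectral bounds independent of $L$.

The lower bound follows from an estimate that is valid for every $L$. Fix $\lambda>0$ such that $S-\lambda I\in\mathcal K$ at all frequencies. For $0<r<1$, let
$$\mathcal P_rS(\omega)=\sum_kr^{|k|}\Gamma(k)e^{-\mathrm ik\omega}$$
be the Poisson mean of $S$.

**Lemma IV.1 (Entropy bound).** Suppose that the covariances of a $G$-model $A$ differ in norm from those of $S$ by at most $\eta$ at lags $0,\dots,L$. Put
$$\varepsilon=\|\mathcal P_rS-S\|_\infty+\frac{2\eta+4\|\Gamma(0)\|\,r^{L+1}}{1-r}.$$
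Then
$$h(S)-h(S_A)\ \ge\ M(S,G)-\frac D2\log\Bigl(1+\frac{D\varepsilon}{\lambda}\Bigr).\tag{8}$$

*Proof.* The dilation $A_r(z)=A(rz)$ is a $G$-model. By (2), it has the same entropy rate as $A$. Since $W=A^{-1}$ is analytic, its Poisson mean is $W(rz)$. Hence
$$\mathcal P_rS_A-S_{A_r}=\sum_j\bigl[\mathcal P_r(W_jW_j^*)-(\mathcal P_rW_j)(\mathcal P_rW_j)^*\bigr]\in\mathcal K.\tag{9}$$
Indeed, the $j$th term is the covariance of $W_j$ under the Poisson kernel, and it is supported on the descendants of $j$.

No lagged covariance has larger norm than the covariance at lag zero. Beyond lag $L$, the covariances of $S_A$ and $S$ therefore differ by at most $2\|\Gamma(0)\|+\eta$. Summing the geometric series gives $\|\mathcal P_rS_A-S\|_\infty\le\varepsilon$. This difference lies in $\mathcal V$, so Lemma II.1 yields
$$S+D\varepsilon I-\mathcal P_rS_A\in\mathcal K.\tag{10}$$

Add (9), (10) and $(D\varepsilon/\lambda)(S-\lambda I)\in\mathcal K$. With $\alpha^2=1+D\varepsilon/\lambda$, we obtain $\alpha^2S-S_{A_r}\in\mathcal K$. Thus $\alpha A_r$ is feasible in (6). Its entropy rate is $h(S_A)-D\log\alpha$, which proves (8). ∎

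*Proof of Theorem IV.1.* The model $\lambda^{-1/2}I$ is feasible in (6), so $M$ is finite.

If $A$ matches the first $L$ lags, then
$$m_L(S_A)=h_L(S)-h(S_A)\ge h(S)-h(S_A).$$
Apply Lemma IV.1 with $\eta=0$. Letting $L\to\infty$ and then $r\to1$ gives $\liminf\Delta_L\ge M$.

For the upper bound, let $A$ be feasible in (6) and let $\alpha>1$. Then
$$S-S_{\alpha A}=(1-\alpha^{-2})S+\alpha^{-2}(S-S_A)\in\mathcal K^\circ .$$
Proposition III.1, with $A_0=\alpha A$, gives matching models with graph exactly $G$ and uniform spectral bounds. Their memory is at most
$$h_L(S)-h(S_A)+D\log\alpha .$$
Since $h_L(S)\to h(S)$, the remaining assertions follow by taking $A$ nearly optimal and $\alpha$ close to one. ∎

*Remark 2 (Finite windows).* If $\sum_k|k|\,\|\Gamma(k)\|<\infty$, the choice $r=1-2L^{-1}\log L$ in (8) gives $\Delta_L\ge M-O(L^{-1}\log L)$.

### A. A sharp boundary for testing

**Corollary IV.1 (Testing under a memory bound).** Assume the hypotheses of Theorem IV.1. Observe $N$ independent Gaussian trials, each of length $L+1$. Test the null hypothesis "a $G$-model with $m_L\le m$" against the alternative with spectral density $S$. For all sufficiently large $L$:

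1. If $m>M(S,G)$, the power of every test is at most its size, for every $N$.
2. If $m<M(S,G)$, there are tests whose size tends to zero and whose power tends to one as $N\to\infty$.

*Proof.* In case (1), Theorem IV.1 provides a null model with the same trial law as the alternative.

In case (2), choose $r$ so that the last term of (8) is less than $(M-m)/2$ for all large $L$ and small $\eta$. Fix such an $L$. Since $h_L$ is continuous in the covariances, there is an $\eta>0$ such that every null model has a trial covariance matrix $C'$ with $\|C'-C\|>\eta$. Here $C$ is the trial covariance matrix under $S$.

Reject when the empirical covariance satisfies $\|\hat C-C\|\le\eta/2$. The power tends to one. Under a null model, $\hat C=C'^{1/2}\,\Xi\,C'^{1/2}$, where the law of $\Xi$ does not depend on $C'$ and $\Xi\to I$ in probability. If $\|\Xi-I\|\le\zeta\le\frac12$, then $\|\hat C-C'\|\le2\zeta\|\hat C\|$. Rejection would then imply
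$$\|C'-C\|\le\eta/2+2\zeta(\|C\|+\eta/2),$$
which is impossible for small $\zeta$. Hence the size tends to zero. ∎

### B. Comparison with Granger causality

Let $\Sigma$ be the innovation covariance of $X$, and let $\Sigma'$ be that of the process with $X_j$ removed. Geweke's conditional measure [2] is $F_{j\to i}=\log(\Sigma'_{ii}/\Sigma_{ii})$.

**Proposition IV.1 (A causal link has a positive threshold).** For every spectral density,
$$M(S,G_{j\nrightarrow i})\ge\tfrac12F_{j\to i}.$$

*Proof.* Let $A$ be a $G_{j\nrightarrow i}$-model with $S_A\preceq S$. Prediction errors are monotone in the spectrum, so $\Sigma_A\preceq\Sigma$ and $\Sigma'_A\preceq\Sigma'$. Noncausality gives $(\Sigma_A)_{ii}=(\Sigma'_A)_{ii}$.

If $0\prec P\preceq Q$, the ratio of corresponding principal minors of $Q$ and $P$ is at most $\det Q/\det P$, because Schur complements are monotone. Using this fact twice, and the Wiener–Masani formula in between, gives
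$$F_{j\to i}\le\log\frac{\Sigma'_{ii}}{(\Sigma'_A)_{ii}}\le\log\frac{\det\Sigma'}{\det\Sigma'_A}\le\Bigl\langle\log\frac{\det S}{\det S_A}\Bigr\rangle=2\,[h(S)-h(S_A)].\qquad∎$$

## V. The Threshold for Two Cross-Correlated Processes

In this section $D=2$ and $G=G_{1\nrightarrow2}$. The hypothesis is that $X_1$ does not Granger-cause $X_2$, and correlated innovations are allowed. For a causal filter $H$, let $\gamma_H(\omega)$ be the modulus of the coherency between $X_1-H(B)X_2$ and $X_2$.

**Theorem V.1 (Common-information formula).** For every bivariate spectral density,
$$M(S,G)=\inf_H\Bigl\langle\frac12\log\frac{1+\gamma_H}{1-\gamma_H}\Bigr\rangle=\inf_H\Bigl\langle\operatorname{arsinh}\frac{|S_{12}-HS_{22}|}{\sqrt{\det S}}\Bigr\rangle,\tag{11}$$
where $H$ ranges over real polynomials in $z$.

*Proof.* A $G$-model has the form
$$A=\begin{pmatrix}a_1&0\\0&a_2\end{pmatrix}\begin{pmatrix}1&-H\\0&1\end{pmatrix},$$
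where $a_1,a_2$ have no zeros in the closed unit disc and $a_1H$ is a polynomial. Let $S^H$ be the spectrum of $(X_1-H(B)X_2,\,X_2)$. Then $\det S^H=\det S$.

Put $u_i=1/(|a_i|^2S^H_{ii})$. The constraint $S_A\preceq S$ is equivalent to $u_i\le1$ and $(1-u_1)(1-u_2)\ge\gamma_H^2$. The Cauchy–Schwarz inequality gives
$$\sqrt{u_1u_2}\le1-\sqrt{(1-u_1)(1-u_2)}\le1-\gamma_H .$$
Therefore
$$\frac{\det S}{\det S_A}=\frac{1-\gamma_H^2}{u_1u_2}\ge\frac{1+\gamma_H}{1-\gamma_H},$$
with equality when $u_1=u_2=1-\gamma_H$. The rational function $H$ is a uniform limit of real polynomials, so the first infimum is a lower bound for $M$.

Conversely, fix a polynomial $H$. Approximate $1/[(1-\gamma_H)S^H_{ii}]$ uniformly from above by even trigonometric polynomials, and write these as $|a_i|^2$ by the Fejér–Riesz theorem. The resulting models are feasible and approach equality.

The second expression follows from $\gamma_H^2/(1-\gamma_H^2)=|S_{12}-HS_{22}|^2/\det S$. ∎

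*Remark 3.* The quantity $\frac12\log\frac{1+\gamma}{1-\gamma}$ is Wyner's common information [21] of a Gaussian pair with correlation $\gamma$. The pointwise optimization above is the one that arises for that pair [22]. In Theorem V.1 the remote past plays the part of Wyner's common variable.

### A. Linear regression model with delay

The function $x\mapsto\operatorname{arsinh}(e^x)$ is increasing and convex. Hence $\operatorname{arsinh}|f|$ is subharmonic whenever $f$ is analytic.

**Corollary V.1 (Cost of reversing a delay).** Consider model (4) with an integer delay $\tau_*\ge1$. Suppose that the sampled autocorrelation $\rho$ has a continuous, positive spectrum. Then
$$M=\tfrac12\log\frac{1+c}{1-c},$$
independently of $\rho$ and $\tau_*$.

*Proof.* The second integrand in (11) is $\operatorname{arsinh}\bigl(|c-z^{\tau_*}H(z)|/\sqrt{1-c^2}\bigr)$. Its mean is at least its value at $z=0$, and $H=0$ gives equality. ∎

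This covers the sampled exponential and square exponential kernels of [6]. In the notation of that paper, $c=a/\sqrt{a^2+b^2}$ and $M=\operatorname{arsinh}(a/b)$. When $\rho$ is white, system (5) attains the threshold: its innovation variances are $1-c$ and $1-c$, against $1$ and $1-c^2$ for (4).

### B. Weak coupling

In model (4), $\frac12F_{1\to2}=-\frac12\log(1-c^2)$. For $c=0.1$ this is about $0.005$ nats, while the threshold is about $0.1$ nats. The difference in order is general.

**Corollary V.2 (Weak coupling).** Fix $S_{11}$ and $S_{22}$, and let $S_{12}=\epsilon KS_{22}$, where $K$ is continuous and $K(-\omega)=\overline{K(\omega)}$. Put $g=(S_{22}/S_{11})^{1/2}$. As $\epsilon\downarrow0$,
$$M=\epsilon\,d+o(\epsilon),\qquad d=\inf_H\langle g\,|K-H|\rangle .$$
The constant $d$ is positive if $K$ has a nonzero Fourier coefficient at a negative power of $z$.

*Proof.* See Appendix B. ∎

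The last condition is Sims's criterion for $X_1$ to cause $X_2$ [23]. In comparison, Geweke's decomposition [2] gives $F_{1\to2}\le-\langle\log(1-\epsilon^2g^2|K|^2)\rangle=O(\epsilon^2)$.

### C. A bound that uses only the two IFR lags

Let $p_+$ be the partial correlation of $X_1(0)$ and $X_2(1)$ given $X_2(0)$. Let $p_-$ be the same quantity for the time-reversed process. Then (1) reads
$$T_{1\to2}=\rho_{12}(0)\sqrt{\frac{1-\rho_{22}^2(1)}{1-\rho_{12}^2(0)}}\;p_+ ,$$
and the time-reversed IFR is obtained by replacing $p_+$ with $p_-$. The next bound combines Sims's representation with the time-reversal comparison used for WGC in [24]. We do not claim that it is sharp.

**Proposition V.1 (Two-lag bound).** Every $G_{1\nrightarrow2}$-model satisfies
$$m_1\ge\tfrac12\log\frac{1-p_-^2}{1-p_+^2}.$$

*Proof.* All quantities are determined by covariances, so we may assume Gaussianity. Write $X_1=H(B)X_2+V$, with $V$ independent of $X_2$. Then $2h(S_A)=\log\sigma_2^2+\log\sigma_V^2$, where $\sigma_2^2$ and $\sigma_V^2$ are the innovation variances of $X_2$ and $V$.

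Noncausality gives $\sigma_2^2\le\operatorname{Var}(X_2(1)\mid X(0))$. With $Z=(X_2(0),X_2(1))$, we also have
$$\sigma_V^2\le\operatorname{Var}(V(0)\mid V(1))\le\operatorname{Var}(X_1(0)\mid X_1(1),Z).$$
Since $\det\Sigma_1=\operatorname{Var}(X_2(1)\mid X(0))\operatorname{Var}(X_1(1)\mid X_1(0),Z)$, it follows that
$$e^{2m_1}\ge\frac{\operatorname{Var}(X_1(1)\mid X_1(0),Z)}{\operatorname{Var}(X_1(0)\mid X_1(1),Z)}=\frac{\operatorname{Var}(X_1(1)\mid Z)}{\operatorname{Var}(X_1(0)\mid Z)}=\frac{1-p_-^2}{1-p_+^2}.\qquad∎$$

## VI. Discussion

### A. IFR interpretation

Without a restriction on memory, IFR values place no constraint on the direction of WGC between two coupled series. By Theorem III.1, any pair of values arising from positive definite lag data occurs with $1\to2$ alone, with $2\to1$ alone, and with feedback. These examples have no hidden variables or instantaneous effects. Adding finitely many lags does not remove the ambiguity.

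A causal reading of such a statistic therefore needs a further assumption, for example on the lags that were left out. Liang's first-order Langevin model makes the assumption $m_1=0$, and Proposition V.1 relaxes it. For long windows, Theorem IV.1 gives the exact tolerance. The number $M$ can thus accompany an inferred link as a measure of how much unmodeled memory would be needed to explain it away.

### B. Limitations of the analysis

The threshold is sharp as $L\to\infty$. We have not computed $\Delta_L$ at a fixed $L$. We give no bound on the order of the imitating models, and $\kappa$ may grow as the memory approaches $M$. The imitating model changes with $L$, so our results do not contradict the pointwise consistency of estimators whose order grows with the sample size.

Except for example (5), the analysis is in discrete time. For graphs that are not rooted, Theorem IV.1 excludes spectra that touch the boundary of $\mathcal K$. The covariance statements hold for any noise distribution with finite variance, but the statements about sample laws require Gaussianity. Higher-order moments may carry further information about direction [25].

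## VII. Conclusion

For stable autoregressions of unrestricted order, finitely many covariance lags distinguish graphs only through their common-ancestor relations. A bound on memory can restore the ability to reject a graph. For continuous, positive definite spectra and rooted graphs, the critical bound in the long-window limit equals the least information rate of a hidden additive Gaussian signal that reconciles the graph with the data. For two series it is the minimized common information (11).

## Appendix A: Proof of Proposition III.1

The idea is to add noise at the sources in a fine comb of narrow frequency bands. Within each band, filters along the edges steer that noise to a chosen vector. A fixed set of lags sees only the average over the comb.

**Lemma A.1 (Steering).** Let $v\in\mathbb C^D$ have support exactly $U_a$, and let $Q$ be an invertible matrix. There is a matrix $N$ with the pattern of $G$ such that:

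1. $N^{-1}e_{s_a}$ is a unimodular multiple of $v$;
2. $(1-t)Q+tN$ is invertible for all $t\in[0,1]$.

*Proof.* Choose a directed spanning tree of $U_a$ rooted at $s_a$, with parent map $\pi$. Put
$$N'=\frac1{v_{s_a}}\Bigl(I-\sum_{i\in U_a\setminus\{s_a\}}\frac{v_i}{v_{\pi(i)}}\,e_ie_{\pi(i)}^\top\Bigr).$$
The sum is nilpotent, so $N'$ is invertible. Also $N'v=e_{s_a}$.

Let $N=e^{\mathrm i\phi}N'$. For $0<t<1$, the matrix $(1-t)Q+tN$ is singular only if $-te^{\mathrm i\phi}/(1-t)$ is an eigenvalue of $N'^{-1}Q$. This excludes only finitely many $\phi\in[0,2\pi)$. ∎

Put $R=S-S_{A_0}$. Steps 1–3 do not depend on $L$.

**Step 1: Local decompositions.** The matrices $vv^*$, where the support of $v$ is exactly some $U_a$, generate a convex cone that is dense in $\mathcal K$. This cone therefore contains $\mathcal K^\circ$.

Fix a frequency $\omega_0$. Choose finitely many such matrices that span $\mathcal V$, subtract a small multiple of their sum from $R(\omega_0)$, and decompose the remainder. After rescaling the vectors,
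$$R(\omega_0)=\sum_lv_lv_l^*,\qquad\operatorname{span}\{v_lv_l^*\}=\mathcal V .$$

There is then an $\varepsilon_0>0$ with the following property. If $Q_l,R'\in\mathcal V$ satisfy $\|Q_l-v_lv_l^*\|\le\varepsilon_0$ and $\|R'-R(\omega_0)\|\le3\varepsilon_0$, then
$$R'=\sum_lt_lQ_l,\qquad \tfrac12\le t_l\le2,\tag{12}$$
with $t_l$ continuous in $(Q,R')$. To see this, take the solution closest to $(1,\dots,1)$. The map $t\mapsto\sum_lt_lQ_l$ stays onto under small perturbations, so this solution varies continuously.

For each $v_l$, choose $N_l$ by Lemma A.1 with $Q=A_0(e^{-\mathrm i\omega_0})$. Choose an open arc $J\ni\omega_0$ on whose closure $\|R-R(\omega_0)\|\le\varepsilon_0$ and all segments from $A_0(z)$ to $N_l$ remain invertible. Choose a smaller open arc $J'\ni\omega_0$ with closure in $J$.

Finitely many of the smaller arcs, $J'_b$, cover the circle. Let $\varepsilon$ be the least of their constants $\varepsilon_0$. Let $\{\psi_b\}$ be a continuous partition of unity subordinate to this cover. Let $\chi_b$ be continuous, with values in $[0,1]$, equal to one on $J'_b$ and supported in $J_b$.

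List all the associated vectors as $v_\nu$. Each has a matrix $N_\nu$, a source $s(\nu)$ and an arc index $b(\nu)$.

**Step 2: A filter in two variables.** Choose distinct $\theta_\nu\in(0,\pi)$ and put $w_\nu=e^{-\mathrm i\theta_\nu}$. For $\delta>0$ and $|w|\le1$, define the peak functions
$$\varphi_\nu(w)=1-(1-w/w_\nu)^\delta ,$$
using the principal power. They are continuous on the closed disc and analytic inside, with $\varphi_\nu(0)=0$ and $\varphi_\nu(w_\nu)=1$.

The power has modulus at most $2^\delta$ and argument at most $\delta\pi/2$ in absolute value. As $\delta\to0$, the distance from $\varphi_\nu(w)$ to $[0,1]$ therefore tends to zero uniformly. Also, $\varphi_\nu\to0$ uniformly outside each neighborhood of $w_\nu$. Put
$$F(\omega,w)=\sum_\nu\chi_{b(\nu)}(\omega)\,\varphi_\nu(w)\,[N_\nu-A_0(z)],$$
$$\tilde A(\omega,w)=A_0(z)+F(\omega,w)+\overline{F(-\omega,\bar w)}.\tag{13}$$

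The points $w_\nu$ and $\bar w_\nu$ are all distinct. At each $w$, all but at most one of the peak terms in (13) are therefore uniformly small. Thus $\tilde A$ lies within $o(1)$ of a fixed compact set of invertible matrices, namely the segments of Step 1 and their conjugates. For small $\delta$, the inverse $\tilde W=\tilde A^{-1}$ exists for all $\omega$ and $|w|\le1$, with a bound independent of $\delta$.

Write $w=e^{-\mathrm i\theta}$, and let $\langle\cdot\rangle_\theta$ be the average over $\theta$. Away from the peaks, $\tilde W\to A_0^{-1}$ uniformly. Since $\tilde W$ is bounded, $\langle\tilde W\tilde W^*\rangle_\theta\to S_{A_0}$ uniformly in $\omega$. In addition, $\tilde A(\omega,w_\nu)\to N_\nu$ uniformly on $J'_{b(\nu)}$.

Fix a small $\delta$. Replace $F$ in (13) by a high Fejér mean in both variables. This is a finite sum of terms $z^kw^l$ with $k\in\mathbb Z$ and $l\ge1$. By the maximum principle, the approximation is uniform for $|w|\le1$. The new $\tilde A$ is still invertible there, has real coefficients and has the pattern of $G$.

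Finally, choose continuous functions $\beta_\nu(\theta)\ge0$ with mean one, concentrated near $\theta_\nu$. Making these three choices in order, we obtain
$$\tilde S_0:=\langle\tilde W\tilde W^*\rangle_\theta,\qquad\|\tilde S_0-S_{A_0}\|\le\varepsilon\ \text{ for all }\omega,\tag{14}$$
$$Q_\nu:=\langle\beta_\nu\tilde W_{s(\nu)}\tilde W_{s(\nu)}^*\rangle_\theta,\qquad\|Q_\nu-v_\nu v_\nu^*\|\le\varepsilon\ \text{ on }J'_{b(\nu)}.\tag{15}$$
By Lemma II.1, $\tilde S_0$ and $Q_\nu$ take values in $\mathcal V$.

**Step 3: Noise spectra.** Let $E(\omega)$ be continuous and $\mathcal V$-valued, with $E(-\omega)=\overline{E(\omega)}$ and $\|E\|_\infty\le\varepsilon$. By (14) and (15), the decomposition (12) applies on each arc $J'_b$ to $R'=S+E-\tilde S_0$. Hence
$$S+E-\tilde S_0=\sum_\nu\psi_{b(\nu)}\,t_\nu\,Q_\nu .$$
Define
$$g_j(\omega,\theta)=\sum_{\nu:\,s(\nu)=j}\psi_{b(\nu)}(\omega)\,t_\nu(\omega)\,\beta_\nu(\theta),\qquad f_j(\omega,\theta)=1+\tfrac12g_j(\omega,\theta)+\tfrac12g_j(-\omega,-\theta),$$
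and put $\Phi_E=\tilde W\operatorname{diag}(f_j)\,\tilde W^*$.

Reversing the signs of $\omega$ and $\theta$ conjugates $\tilde W$ and $R'$. Each of the two halves of $f_j-1$ therefore contributes $R'/2$ to the average of $\Phi_E$, and
$$\langle\Phi_E\rangle_\theta=S+E.\tag{16}$$
The functions $f_j$ are jointly continuous in $(E,\omega,\theta)$. They satisfy $1\le f_j\le C$, with $C$ independent of $E$. Hence $\kappa_0^{-1}I\preceq\Phi_E\preceq\kappa_0I$ for a constant $\kappa_0$.

**Step 4: Return to one variable.** Put $A_n(z)=\tilde A(\omega,z^n)$. For large $n$, this is a real polynomial with the pattern of $G$, and $A_n(0)=A_0(0)$.

The matrices $\tilde A(\omega,tz^n)$, $0\le t\le1$, are invertible on the unit circle. So $\det A_n$ has the same winding number as $\det A_0$, which is zero. By the argument principle, $A_n$ is a $G$-model.

Now fix $L$. Let $\Pi$ denote Fourier truncation to lags $|k|\le L$. Let $\mathcal B$ be the set of trigonometric polynomials $E$ of degree at most $L$ that satisfy the conditions of Step 3. It is a closed ball in a finite-dimensional real space.

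For a continuous $\Phi(\omega,\theta)$, each Fourier coefficient of $\Phi(\omega,n\omega)$ converges, as $n\to\infty$, to that of $\langle\Phi\rangle_\theta$. This is immediate for trigonometric polynomials. It follows in general by uniform approximation, and the convergence is uniform on compact families. By (16), we can fix $n$ such that
$$\bigl\|\Pi[\Phi_E(\omega,n\omega)-S-E]\bigr\|_\infty\le\varepsilon/2\qquad\text{for all }E\in\mathcal B.\tag{17}$$

**Step 5: Finite order and exact matching.** Let $q_j$ be a Fejér mean of the even function $1/f_j(\omega,n\omega)$. Use the same high order for all $E\in\mathcal B$; the approximation is uniform in $E$ by compactness. We have $C^{-1}\le q_j\le1$.

By the Fejér–Riesz theorem, $q_j=|a_j|^2$ for a real polynomial $a_j$ with no zeros in the closed disc and
$$a_j(0)=\exp\bigl(\tfrac12\langle\log q_j\rangle\bigr)\le1 .$$
This outer factor depends continuously on $q_j$, and hence on $E$.

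Let $\mathsf G$ have entry one at $(i,j)$ for every edge $j\to i$, and zero elsewhere. Put
$$A_E(z)=\operatorname{diag}(a_j(z))\,A_n(z)+\delta' z^p\,\mathsf G ,$$
where $p$ exceeds the degree of the first term for all $E$.

For small $\delta'>0$, compactness of $\mathcal B$ shows that every $A_E$ is a $G$-model. Its graph is exactly $G$. By (2) and $a_j(0)\le1$, it satisfies $h(S_{A_E})\ge h(S_{A_0})$.

With a high Fejér order and a small $\delta'$, the spectrum $S_{A_E}$ is as close as we wish to $\Phi_E(\omega,n\omega)$, uniformly in $E$ and $\omega$. This gives the spectral bounds with $\kappa=2\kappa_0$. By (17), it also gives
$$\|\Pi(S_{A_E}-S-E)\|_\infty\le\varepsilon .$$

By Lemma II.1, $S_{A_E}$ is $\mathcal V$-valued. The continuous map
$$E\longmapsto E-\Pi(S_{A_E}-S)$$
therefore sends $\mathcal B$ into itself. At a Brouwer fixed point, $\Pi(S_{A_E}-S)=0$. The covariances then agree at lags $0,\dots,L$. ∎

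## Appendix B: Proof of Corollary V.2

Replace $H$ by $\epsilon H$ in (11). The integrand becomes $\operatorname{arsinh}(\epsilon g_\epsilon|K-H|)$, where $g_\epsilon=S_{22}/\sqrt{\det S}$. We have $g_\epsilon\ge g$, and $g_\epsilon\to g$ uniformly. Since $\operatorname{arsinh}x\le x$, it follows that $\limsup M/\epsilon\le d$.

For the lower bound, put $J(H)=\langle\operatorname{arsinh}(\epsilon g|K-H|)\rangle$. It suffices to treat polynomials with $J(H)\le\epsilon d$. We use
$$\operatorname{arsinh}(x+y)\le\operatorname{arsinh}x+y,\qquad\operatorname{arsinh}(tx)\le\max(1,t)\operatorname{arsinh}x,\tag{18}$$
valid for $x,y,t\ge0$.

The first inequality gives $\langle\operatorname{arsinh}(\epsilon\,|H|\min g)\rangle=O(\epsilon)$, uniformly over these polynomials. Fix $r<1$. By subharmonicity, $|H|\le C_r$ on the circle of radius $r$ for all small $\epsilon$.

For fixed $\omega$, the function $\zeta\mapsto\operatorname{arsinh}(\epsilon g(\omega)|K(\omega)-H(\zeta)|)$ is subharmonic. Bound its value at $\zeta=rz$ by its Poisson integral over $\omega'$. Use (18) to replace $g(\omega),K(\omega)$ by $g(\omega'),K(\omega')$ inside that integral, and then average over $\omega$. Uniform continuity of $g$ and $K$ gives
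$$\bigl\langle\operatorname{arsinh}(\epsilon g|K-H(rz)|)\bigr\rangle\le(1+\xi_r)J(H)+\epsilon\,\xi_r ,$$
where $\xi_r\to0$ as $r\to1$, independently of $H$ and $\epsilon$.

Since $|H(rz)|\le C_r$, the left side is at least $\epsilon d-O_r(\epsilon^3)$. Letting $\epsilon\to0$ and then $r\to1$ proves $\liminf M/\epsilon\ge d$.

Finally, for $k\ge1$ we have $|\langle z^kK\rangle|=|\langle z^k(K-H)\rangle|\le\langle|K-H|\rangle$. Thus $d>0$ if one of these coefficients is nonzero. ∎
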